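\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}
\title{\bf Exact Asymptotics of Kantorovich Distance for Empirical Measures of the Infinite-Dimensional Laguerre Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\W{\mathrm{W}}
\def\d{\textup{d}}
\def\eps{\varepsilon}
\newcommand{\Part}[1]{\smallskip\underline{\textsc{Part} (#1)}.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study the Kantorovich (or Wasserstein) distance of any order $p\geq1$ between the Laguerre measure of type $\alpha$ on $(0,\infty)^{\N}$ and the empirical measure of an i.i.d. sample. The distance is finite precisely when $\sum_i(1+\alpha_i)<\infty$, and we find the logarithmic asymptotics of the mean cost for every such $\alpha$. If $1+\alpha_i=O(i^{-\beta})$ for some $\beta>1$, we find the mean cost up to a factor $1+o(1)$, as a sum over the finite-dimensional faces of the orthant. This sum is equivalent to an explicit series of Gamma functions if and only if $\sum_{i\geq k}(1+\alpha_i)=o(1/(k\log k))$, the $\alpha_i$ being in decreasing order.
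\end{abstract}

\section{Introduction}
Let $\mathfrak m$ be a Borel probability measure on a separable metric space $(\mathbb M,d)$, and let $\mathfrak m_n$ be the empirical measure of $n$ independent samples from $\mathfrak m$. A standard measure of the sampling error is the mean cost $\E[\W_p(\mathfrak m_n,\mathfrak m)^p]$, where $p\in[1,\infty)$,
$$\W_p(\mu,\nu)^p=\inf_{\pi}\int d(x,y)^p\,\pi(\d x,\d y),$$
and $\pi$ runs over the couplings of $\mu$ and $\nu$.

On $\R^k$ much is known about this cost; see e.g. \cite{Dud,AKT,FG,AST}. For a density $f$ and $k>2p$, under mild assumptions, it lies asymptotically between two multiples of
\begin{equation}\label{zador}
n^{-p/k}\int_{\R^k}f^{1-p/k},
\end{equation}
with constants independent of $f$ \cite{BB,DSS}. For Gaussian and other radial densities, Caglioti, Goldman, Pieroni and Trevisan \cite{CGPT}, continuing \cite{Led}, obtained the rate for all $p,k$ and the prefactor for $p\leq k$.

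In infinite dimensions the available results are less precise. Boissard and Le Gouic \cite{BLG} found the order of the cost for a class of Gaussian measures on Banach spaces. Lei \cite{Lei} found the worst-case order under ellipsoidal moment conditions in $\ell^2$. See also \cite{Wang} for semilinear SPDEs and \cite{HJW} for point processes. For the related quantization problem, Aurzada, Dereich, Scheutzow and Vormoor \cite{ADSV} determined the logarithmic asymptotics for classes of compound Poisson processes. For the Gamma process, the entropy coding error was determined up to a constant in the exponent in \cite{AD}.

Our starting point is the work of Li and Wu \cite{LW} on the Laguerre measure $\mu^\alpha$ on $(0,\infty)^N$. For $\alpha\in[-1/2,\infty)^N$ they bound the mean quadratic cost by rates which depend on $N$ and $\alpha$ only through
$$\theta=\sum_{i}(1+\alpha_i);$$
for instance, their rate is $n^{-1/\theta}\log n$ when $\theta>1$. The model is defined for all $\alpha_i>-1$, and then $\theta$ can be finite although $N=\infty$. In fact, for $N=\infty$ the Kantorovich distance is finite exactly when $\theta$ is. This raises a question which does not seem to have been considered: \emph{how fast do the empirical measures converge when $N=\infty$ and $\theta<\infty$?}

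We answer it for every $\alpha$ and $p$. The rate is never polynomial, and it is governed by the tails of the series $\sum_i(1+\alpha_i)$. For example, $1+\alpha_i=i^{-\beta}$ gives the mean cost
$$\exp\Big(-(1+o(1))\sqrt{2p(\beta-1)\log n\,\log\log n}\Big).$$
Our main result goes beyond the exponent and the order of magnitude, and gives an asymptotic equivalent of the cost. For fast decaying $1+\alpha_i$ it takes a simple form: the cost is the sum of the finite-dimensional expressions \eqref{zador} over \emph{all} finite-dimensional marginals, with explicit coefficients. We also determine exactly how fast the decay must be; in the example above the condition is $\beta>2$.

The model and the theorems are stated in Section 2, together with examples. Section 3 contains the proofs.

\section{Preliminaries and main results}
Let $\R_>=(0,\infty)$, $\alpha\in(-1,\infty)^\N$ and $\theta_i=1+\alpha_i$. The Laguerre operator $\sum_i[x_i\partial_{x_i}^2+(\theta_i-x_i)\partial_{x_i}]$ on $\R_>^\N$ has the reversible measure and the intrinsic distance
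$$\mu^\alpha(\d x)=\bigotimes_{i=1}^\infty\frac{x_i^{\alpha_i}e^{-x_i}}{\Gamma(1+\alpha_i)}\,\d x_i,\qquad
\varrho(x,y)=2\Big(\sum_{i=1}^\infty|\sqrt{x_i}-\sqrt{y_i}|^2\Big)^{1/2}.$$
These are the objects of \cite{LW} with $N=\infty$. Let $X_1,X_2,\dots$ be independent with law $\mu^\alpha$, let $\mu_n=\frac1n\sum_{j=1}^n\delta_{X_j}$, and define $\W_p$ by means of $\varrho$.

The square roots of the $i$-th coordinates of $X_1$ and $X_2$ differ by more than $1$ with probability at least $c\min\{\theta_i,1\}$. So if $\sum_i\theta_i=\infty$, the Borel--Cantelli lemma gives $\varrho(X_1,X_2)=\infty$, and hence $\W_p(\mu_n,\mu^\alpha)=\infty$, almost surely. We therefore assume, after relabelling the coordinates, that
\begin{equation}\label{sum}
\theta_1\geq\theta_2\geq\cdots,\qquad\theta:=\sum_{i=1}^\infty\theta_i<\infty.
\end{equation}
For the finer results we also assume that
\begin{equation}\label{H}
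\sum_{i=1}^\infty\theta_i^\gamma<\infty\quad\text{for some }\gamma\in(0,1),
\end{equation}
or equivalently that $\theta_i=O(i^{-\beta})$ for some $\beta>1$.

The letter $S$ always denotes a finite subset of $\N$. Set
$$T_j=\sum_{i\geq j}\theta_i,\qquad \Delta_k=\sum_{j=1}^k\log\frac{\theta}{T_j},\qquad w_S=\prod_{i\in S}\theta_i,\qquad\tau_S=\sum_{i\notin S}\theta_i.$$
For $t\geq1$, let
$$\Phi(t)=\sum_{k=1}^\infty\Phi_k(t),\qquad\Phi_k(t)=k!\sum_{|S|=k}w_S\min\big\{1,(tw_S)^{-p/k}\big\},$$
$$\Psi_p(t)=\min_{k\in\N}\Big\{\frac{p\log t}{k}+\Delta_k\Big\}.$$
We write $a\sim b$ if $a/b\to1$, $a\preceq b$ if $a\leq Cb$, and $a\asymp b$ if $a\preceq b\preceq a$. Positive constants $c,C$ may change from line to line. They depend only on $p$, $\alpha$ and fixed auxiliary parameters such as $\gamma$ and $\eps$.

\begin{theorem}\label{thm1}
Let $p\in[1,\infty)$ and assume \eqref{sum}. Then, as $n\to\infty$, we have $\Phi(n)\to0$ and
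$$\log\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim\log\Phi(n).$$
If \eqref{H} holds as well, then $\log\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim-\Psi_p(n)$.
\end{theorem}

To state the exact asymptotics, let $\omega_k$ be the volume of the unit ball of $\R^k$, and let
$$f_i(y)=\frac{2y^{2\theta_i-1}e^{-y^2}}{\Gamma(\theta_i)},\qquad f_S(u)=\prod_{i\in S}f_i(u_i),\qquad y>0,\ u\in\R_>^S.$$
Thus $f_S$ is the density of $(\sqrt{x_i})_{i\in S}$ under $\mu^\alpha$. For $S\neq\emptyset$, put
$$r_{S,t}(u)=\big(t\,\omega_{|S|}f_S(u)\big)^{-1/(|S|+2\tau_S)},$$
$$D_{S,t}=\big\{u\in\R_>^S:\ r_{S,t}(u)<u_i<1/r_{S,t}(u)\text{ for all }i\in S\big\}.$$

\begin{theorem}\label{thm2}
Let $p\in[1,\infty)$ and assume \eqref{sum} and \eqref{H}.

{\rm(i)} As $n\to\infty$,
\begin{equation}\label{faces}
\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim2^p\sum_{S\neq\emptyset}\int_{D_{S,n}}r_{S,n}(u)^{p+2\tau_S}f_S(u)\,\d u.
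\end{equation}

{\rm(ii)} Fix an integer $k_*\geq2p/(1-\gamma)$. The relation
\begin{equation}\label{series}
\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim\sum_{k\geq k_*}\Big(\frac{k}{2\pi e}\Big)^{p/2}n^{-p/k}\sum_{|S|=k}\ \prod_{i\in S}\frac{\Gamma\big(\theta_i+\frac pk(\frac12-\theta_i)\big)}{\Gamma(\theta_i)^{1-p/k}}
\end{equation}
holds if and only if $T_k\,k\log k\to0$ as $k\to\infty$.
\end{theorem}

We illustrate the theorems and compare them with earlier work.

\begin{remark}
Inserting the asymptotics of $\Delta_k$ into $\Psi_p$ gives
$$-\log\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim
\begin{cases}
\sqrt{2p(\beta-1)\log n\,\log\log n},&\theta_i\asymp i^{-\beta},\ \beta>1,\\[1mm]
\frac{b+2}{b+1}\,a^{\frac1{b+2}}(p\log n)^{\frac{b+1}{b+2}},&\theta_i\asymp e^{-ai^b},\ a,b>0.
\end{cases}$$
The general bounds of \cite[Theorems 4.1 and 4.2]{Lei} give at best a negative power of $\log n$ for polynomial decay and $e^{-c\sqrt{\log n}}$ for geometric decay. The true rates are faster in both cases. The first rate has the same shape as those in \cite{ADSV}, where a balance between $n^{-p/k}$ and the probability of seeing $k$ jumps already appears.

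An example without \eqref{H} is $\theta_i\asymp i^{-1}(\log(i+1))^{-1-b}$, $b>0$. Here $\Phi_1(n)\geq\sum_{\theta_i\leq1/n}\theta_i\succeq(\log n)^{-b}$. Conversely, if $|S|=k$, then either $w_S>n^{-1/2}$ or $\theta_i\leq n^{-1/(2k)}$ for some $i\in S$. With \eqref{Pi} below, this gives $\Phi(n)\preceq(\log n)^{-b}$. So the mean cost is $(\log n)^{-b+o(1)}$ for every $p$.
\end{remark}

\begin{remark}
The proof shows that the cost comes from points near which $\mu^\alpha$ looks like a measure of dimension $|S|+2\tau_S$, with $|S|\to\infty$. Each coordinate resolved by the sample counts $1$. Each unresolved coordinate counts $2(1+\alpha_i)$, as every coordinate does in the rate $n^{-2/(2\theta)}$ of \cite{LW}. If we drop $\tau_S$ and the restriction to $D_{S,n}$ in \eqref{faces}, the terms take the form \eqref{zador}, and we arrive at \eqref{series}.
\end{remark}

\begin{remark}
For $\theta_i=q^i$ with $0<q<1$, the sum over $S$ can be evaluated. With Euler's constant $\gamma_{\rm E}$,
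$$\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim\sum_{k=1}^\infty\Big(\frac{k}{2\pi e^{1+\gamma_{\rm E}}}\Big)^{p/2}
\frac{(2k/p)^k\,q^{(k-p)(k+1)/2}}{\prod_{i=1}^\infty(1-q^i)(1+2kq^i/p)}\;n^{-p/k}.$$
Indeed, by $\Gamma(a)=\Gamma(1+a)/a$, the product in \eqref{series} is equivalent, uniformly in $S$ as $k\to\infty$, to
$$e^{-p\gamma_{\rm E}/2}(2k/p)^kw_S^{1-p/k}\prod_{i\in S}(1+2kq^i/p)^{-1}.$$
With $\tilde q=q^{1-p/k}$ we have $\sum_{|S|=k}w_S^{1-p/k}=\tilde q^{\,k(k+1)/2}/\prod_{i\leq k}(1-\tilde q^{\,i})$. The sets missing some $i\leq k/2$ carry a fraction $O(e^{-ck})$ of this sum. Finally, $\prod_{i\notin S}(1+2kq^i/p)$ is at most $e^{C(\log k)^2}$ for these sets and is $1+o(1)$ for the others.
\end{remark}

When \eqref{H} fails, we obtain only the logarithmic asymptotics of Theorem \ref{thm1}.

\section{Proofs of the main results}
We compare the cost with the radius of a ball of mass $1/n$ around a random point. Such radii are familiar from random quantization \cite{Der}, and their sharpness for matching in high dimension goes back to Talagrand \cite{Tal}. As in \cite{AST,Led,LW}, we smooth the empirical measure, but we average over these balls instead of applying the semigroup. The remaining fluctuation is removed scale by scale, in the spirit of \cite{Dud,DSS}.

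Let $\nu$ and $\nu_n$ be the images of $\mu^\alpha$ and $\mu_n$ under $x\mapsto(\sqrt{x_i})_{i\in\N}$. They are measures on $(\ell^2,\|\cdot\|)$, and
$$\W_p(\mu_n,\mu^\alpha)=2\W_p(\nu_n,\nu).$$
Let $U$ have law $\nu$, and write $u_S=(u_i)_{i\in S}$. Uniformly in $i$, $y>0$ and $s\in(0,1/2]$,
\begin{equation}\label{dens}
f_i(y)\asymp\theta_iy^{2\theta_i-1}e^{-y^2},\qquad\E[U_i^s]=\frac{\Gamma(\theta_i+s/2)}{\Gamma(\theta_i)}\preceq\frac{\theta_i}s,
\end{equation}
\begin{equation}\label{J}
J_i(s):=\int_0^\infty f_i^{1-s}=\frac{\Gamma(a_i)}{2^s\,\Gamma(\theta_i)^{1-s}(1-s)^{a_i}}\asymp\frac{\theta_i^{1-s}}{\theta_i+s},\qquad a_i:=(1-s)\theta_i+\frac s2.
\end{equation}
Since $\sum_i\E[U_i^a]<\infty$ for every $a>0$, independence shows that $\sum_iU_i^a$ has moments of all orders. A Gamma variable of shape $a\leq\theta$ is at most $r^2\leq4$ with probability $\frac{r^{2a}}{\Gamma(1+a)}\int_0^1ay^{a-1}e^{-r^2y}\,\d y=r^{2a}e^{O(a)}$. Hence, uniformly in $S$ and $0<r\leq2$,
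\begin{equation}\label{tail}
\P(\|U_{S^c}\|\leq r)=r^{2\tau_S}e^{O(\tau_S)},\qquad\P\Big(\sup_{j\notin S}U_j\leq r\Big)=r^{2\tau_S}e^{O(\tau_S)}.
\end{equation}

Let $B(u,r)$ be the open ball in $\ell^2$ and $m(u,r)=\nu(B(u,r))$. Conditioning on all coordinates but one shows that spheres are $\nu$-null, so $m(u,\cdot)$ is continuous. Fix $C_0\geq1$ with $m(0,C_0)>1/2$, and define
$$R_t(u)=\begin{cases}\max\{r\geq0:\ m(u,r)\leq1/t\},&t\geq2,\\ \|u\|+C_0,&0<t<2.\end{cases}$$
Then $R_t(u)$ is positive, $1$-Lipschitz in $u$ and non-increasing in $t$. For $t\geq2$ we have $m(u,R_t(u))=1/t$, and $R_t(u)\geq r$ if and only if $m(u,r)\leq1/t$. We write $R_t$ for $R_t(U)$ and put
$$V(t)=\E[R_t^p],\qquad\bar V(t)=\E[(R_t\wedge2)^p].$$
Since $R_t\leq\|U\|+C_0$, H\"older's inequality gives, for each $\eps\in(0,1)$,
\begin{equation}\label{VV}
\bar V(t)\leq V(t)\preceq\bar V(t)^{1-\eps},\qquad t>0.
\end{equation}

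\begin{lemma}\label{slow}
For every $\eps>0$, we have $\bar V(t/\lambda)\preceq\lambda^\eps\bar V(t)$ for all $t>0$ and $\lambda\geq1$.
\end{lemma}
\begin{proof}
Fix an integer $d\geq\max\{4p,p/\eps\}$. Write $U=(U',U'')$, where $U'$ consists of the first $d$ coordinates, and let $m''$ be the ball mass for the law of $U''$. Set
$$\tilde V(t)=\int_0^1pr^{p-1}\,\P\big(r^dm''(U'',r)\leq1/t\big)\,\d r.$$
If $r^dm''(U'',r)\leq\lambda/t$, then $r'=\lambda^{-1/d}r$ satisfies $(r')^dm''(U'',r')\leq1/t$. Thus $\tilde V(t/\lambda)\leq\lambda^{p/d}\tilde V(t)$, and it suffices to prove $\bar V\asymp\tilde V$. Both are of order $1$ on $(0,2]$, so let $t\geq2$ and $r\leq1$.

If $U'\in[2,3]^d$, then $m(U,r)\leq Cr^dm''(U'',r)$. Hence $\bar V(t)\succeq\tilde V(Ct)\succeq\tilde V(t)$. In the other direction, $B(U,2r)$ contains the product of $\prod_{i\leq d}[U_i,U_i+r/d]$ and the ball of radius $r$ around $U''$. By \eqref{dens},
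$$m(U,2r)\geq\xi^{-1}r^dm''(U'',r),\qquad\xi:=C\prod_{i\leq d}U_i^{-2\theta_i}e^{2U_i^2}.$$
The variable $\xi$ is independent of $U''$, and $\E[\xi^{1/4}]<\infty$. Therefore
$$\bar V(t)\leq2^p\,\E[\tilde V(t/\xi)]\leq2^p\,\E[(1\vee\xi)^{1/4}]\,\tilde V(t).\qedhere$$
\end{proof}

For $t\geq2$, let
$$g_t(u)=1-t\,\nu\{v:\ \|u-v\|<R_t(u)\wedge R_t(v)\}\in[0,1].$$

\begin{lemma}\label{transport}
Let $t\geq2$. Then
\begin{equation}\label{lower}
\E[\W_p(\nu_n,\nu)^p]\geq(1-n/t)V(t).
\end{equation}
If $V(t/\lambda)\leq\lambda^{1/4}V_*$ for some number $V_*$ and all $\lambda\geq1$, then
\begin{equation}\label{upper}
\big(\E[\W_p(\nu_n,\nu)^p]\big)^{1/p}\leq V(t)^{1/p}+32\Big(\frac tn\Big)^{1/(2p)}V_*^{1/p}+\Big(\int g_tR_t^p\,\d\nu\Big)^{1/p}.
\end{equation}
\end{lemma}
\begin{proof}
Every coupling moves a point $u$ at least as far as the nearest sample point. The ball $B(u,R_t(u))$ contains a sample point with probability at most $n/t$. This proves \eqref{lower}.

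Define Markov kernels by $K_s(u,\cdot)=s\,\nu|_{B(u,R_s(u))}$ for $s\geq2$ and $K_s(u,\cdot)=\delta_0$ for $s<2$. In both cases $K_s$ moves $u$ by at most $R_s(u)$. The three terms of \eqref{upper} correspond to those of
$$\W_p(\nu_n,\nu)\leq\W_p(\nu_n,\nu_nK_t)+\W_p(\nu_nK_t,\nu K_t)+\W_p(\nu K_t,\nu).$$
The bound for the first term is immediate. For the third, the coupling $\nu(\d u)K_t(u,\d v)$ dominates the symmetric measure $t\mathbf 1_{\{\|u-v\|<R_t(u)\wedge R_t(v)\}}\nu(\d u)\nu(\d v)$, whose marginals both equal $(1-g_t)\nu$. Replacing this part by the diagonal coupling leaves a cost of at most $\int g_tR_t^p\,\d\nu$.

For the second term, put $t_j=4^{-4pj}t$ and
$$\sigma_j=(\nu_n-\nu)K_{t_0}\cdots K_{t_j},\qquad\mathcal D_j=\W_p(\sigma_j^+,\sigma_j^-),\qquad j\geq0.$$
Here $\W_p$ is applied to positive measures of equal mass, and $\sigma_j=0$ once $t_j<2$. Adding the same measure to both arguments does not increase $\W_p$. Hence $\W_p(\nu_nK_t,\nu K_t)\leq\mathcal D_0$. Applying $K_{t_{j+1}}$ to $\sigma_j^+$ and $\sigma_j^-$, we also get
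\begin{equation}\label{chain}
\mathcal D_j\leq\mathcal D_{j+1}+2\Big(\int R_{t_{j+1}}^p\,\d|\sigma_j|\Big)^{1/p}.
\end{equation}
Consider the Markov chain in which $\zeta_0$ has law $\nu$ and $\zeta_{j+1}$ has conditional law $K_{t_j}(\zeta_j,\cdot)$. For $s\leq t_j$ the Lipschitz property gives $R_s(\zeta_{j+1})\leq R_s(\zeta_j)+R_{t_j}(\zeta_j)\leq2R_s(\zeta_j)$. Thus $R_{t_{j+1}}(\zeta_{j+1})\leq2^{j+1}R_{t_{j+1}}(\zeta_0)$.

If $t_j\geq2$, the kernel $K_{t_0}\cdots K_{t_j}$ has a $\nu$-density bounded by $t_j$. Let $h_j$ be the $\nu$-density of the law of $\zeta_{j+1}$. Then $\frac{\d\sigma_j}{\d\nu}(v)$ is centred with variance at most $t_jh_j(v)/n$. Using $\sqrt{h_j}\leq(1+h_j)/2$, we obtain
$$\E\int R_{t_{j+1}}^p\,\d|\sigma_j|\leq(t_j/n)^{1/2}\,2^{(j+1)p}\,V(t_{j+1}).$$
So the last term in \eqref{chain} has $L^p(\P)$-norm at most $2^{4-j}(t/n)^{1/(2p)}V_*^{1/p}$. Summing over $j$ completes the proof.
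\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Apply \eqref{lower} with $t=2n$, and \eqref{upper} with $t=n$ and $V_*=C\bar V(n)^{1-\eps}$. By Lemma \ref{slow} and \eqref{VV}, this choice of $V_*$ is allowed, and
$$\bar V(n)\preceq\E[\W_p(\nu_n,\nu)^p]\preceq\bar V(n)^{1-\eps}.$$
In view of \eqref{VV}, it remains to prove that, as $t\to\infty$,
\begin{equation}\label{logV}
\Phi(t)\to0,\qquad\log V(t)\sim\log\Phi(t),\qquad\text{and, under \eqref{H},}\quad\log\Phi(t)\sim-\Psi_p(t).
\end{equation}

\Part{1} Estimate $\Pi_k:=k!\sum_{|S|=k}w_S$. For all $k,M\in\N$, with $\Delta_0=0$,
\begin{equation}\label{Pi}
\theta^ke^{-\Delta_k}\leq\Pi_k\leq(M\theta)^ke^{-\Delta_{k-\lceil k/M\rceil}}.
\end{equation}
For the lower bound, view $\Pi_k$ as a sum over ordered $k$-tuples of distinct indices. Once $j-1$ indices are chosen, the remaining $\theta_i$ sum to at least $T_j$. For the upper bound, list $S$ increasingly and cut the list into at most $M$ blocks of length $h=\lceil k/M\rceil$, the last one possibly shorter. A block of length $l$ starting at position $a$ contributes at most $T_a^l/l!$, and $T_a\leq T_{j-h}$ for each position $j>h$ in that block. The resulting multinomial coefficient is at most $M^k$.

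Since $\Delta_k/k\to\infty$, \eqref{Pi} shows that $\Pi_k^{1/k}\to0$. As $\Phi_k\leq\Pi_k$, dominated convergence gives $\Phi(t)\to0$.

\Part{2} Bound $V$ from below. For $|S|=k\geq1$, consider the event
$$A_S=\{e^{-k}<U_i<1\text{ for }i\in S,\quad U_j\leq e^{-k}\text{ for }j\notin S\}.$$
For fixed $k$ these events are disjoint. By \eqref{dens} and \eqref{tail},
$$\P(A_S)\geq ce^{-2k\tau_S}\prod_{i\in S}\big(ck\theta_ie^{-2k\theta_i}\big)\geq c^kk!\,w_S.$$
On $A_S$ we have $m(U,r)\leq(Ce^kr)^kw_S$ for $r\leq e^{-k}/2$, and hence $R_t\geq ce^{-k}\min\{1,(tw_S)^{-1/k}\}$. Thus $\Phi_k(t)\leq C^kV(t)$, and for each $\eps\in(0,1)$,
\begin{equation}\label{PhiV}
\Phi(t)\leq\sum_k\big(C^kV(t)\big)^{1-\eps}\Pi_k^\eps\preceq V(t)^{1-\eps}.
\end{equation}

\Part{3} Bound $V$ from above. Fix $\eps\in(0,1)$ and let $H=C_0+\|U\|+2(\sum_iU_i^{2\eps})^{1/2}$. This variable has all moments, and $R_t\leq H$. Let $t\geq2$ and $\delta\in(0,1]$, and suppose that $\{i:U_i>\delta\}=S$ with $|S|=k\geq0$. The set
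$$\{v:\ U_i-\delta/2\leq v_i\leq U_i\text{ for }i\in S,\quad\|v_{S^c}\|\leq\delta\}$$
has $\nu$-measure at least $c^{k+1}\delta^{k+2\tau_S}f_S(U)$. The distance of its points from $U$ is at most $\delta+2(\sum_i(U_i\wedge\delta)^2)^{1/2}<\delta^{1-\eps}H$. Hence $R_t\geq\delta^{1-\eps}H$ forces $c^{k+1}t\delta^{k+2\tau_S}f_S(U)\leq1$.

Let $P_S$ be the probability that $\{i:U_i>\delta\}=S$ and $R_t\geq\delta^{1-\eps}H$. Put $k_0=\lceil2p\rceil$ and $s=p/(k\vee k_0)$. Markov's inequality, independence and \eqref{tail} give the two bounds
$$P_S\preceq t^{-s}\delta^{-sk}\prod_{i\in S}J_i(s),\qquad P_S\leq\delta^{-sk}\prod_{i\in S}\E[U_i^s].$$
By \eqref{dens} and \eqref{J}, it follows that
$$P_S\leq C^{k+1}\delta^{-p}\,k!\,w_S\min\{1,(tw_S)^{-s}\}.$$
If $k<k_0$, enlarge $S$ to size $k_0$ by adding the smallest missing indices. This changes $w_S$ by a bounded factor, and each enlarged set arises at most $2^{k_0}$ times. Summing over $S$ and using $\Phi_k\leq\Phi^{1-\eps}\Pi_k^\eps$, we get
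$$\P(R_t/H\geq\delta^{1-\eps})\leq\delta^{-p}\sum_{k\geq k_0}C^k\Phi_k(t)\preceq\delta^{-p}\Phi(t)^{1-\eps}.$$
Integration yields $\E[(R_t/H)^{p/(1-\eps)^2}]\preceq\Phi(t)^{1-\eps}$. By H\"older's inequality, $V(t)\preceq\Phi(t)^{(1-\eps)^3}$. Together with \eqref{PhiV}, this proves $\log V\sim\log\Phi$.

\Part{4} Evaluate $\log\Phi$ under \eqref{H}. Clearly $\Psi_p(t)\to\infty$ and $\Psi_p(t)=o(\log t)$. So a minimizer $k$ in the definition of $\Psi_p(t)$ tends to infinity, and $k=o(\Delta_k)=o(\Psi_p(t))$. Since $w_S\leq\theta^k$, \eqref{Pi} gives for this $k$
$$\Phi(t)\succeq t^{-p/k}\theta^ke^{-\Delta_k}=e^{-(1+o(1))\Psi_p(t)}.$$
For the converse, fix $\eps\in(0,1/2)$, let $k$ be arbitrary and put $s=\min\{p/k,\eps(1-\gamma)\}$. By H\"older's inequality and \eqref{H},
$$\Phi_k(t)\leq t^{-s}k!\sum_{|S|=k}w_S^{1-s}\leq t^{-s}\,\Pi_k^{1-\eps}\Big(\sum_i\theta_i^{1-s/\eps}\Big)^{k\eps}\leq C^kt^{-s}\,\Pi_k^{1-\eps}.$$
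Any fixed number of terms is therefore $O(t^{-c})$, which is negligible. Take $M=\lceil2/\eps\rceil$. For large $k$ we have $s=p/k$ and $k':=k-\lceil k/M\rceil\geq(1-\eps)k$, so that
$$\Phi_k(t)\leq C^k\exp\Big[-(1-\eps)\Big(\frac{p\log t}{k'}+\Delta_{k'}\Big)\Big]\leq C^ke^{-\eps\Delta_{k'}}e^{-(1-2\eps)\Psi_p(t)}.$$
The factors $C^ke^{-\eps\Delta_{k'}}$ are summable in $k$. This proves \eqref{logV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We first locate the points that contribute to $V(t)$. Near them $\nu$ is almost flat, which yields $\E[\W_p(\nu_n,\nu)^p]\sim V(n)$. The last two parts evaluate $V$. Throughout, $t\to\infty$ and
$$L=\log\frac1{V(t)},\qquad\tilde\nu_t=\frac{R_t^p}{V(t)}\,\nu,\qquad c_0=\frac1{64p}.$$

\Part{1} Describe the typical points of $\tilde\nu_t$. Given $u$ with positive coordinates, write $R=R_t(u)$ and $S=\{i:u_i>R\}$. Let $G_t$ be the set of $u$ such that
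\begin{itemize}
\item[(a)] $e^{-2L}\leq R\leq e^{-c_0L}$;
\item[(b)] $\|u\|\leq L$ and $\Lambda(u):=\sum_i\min\{1,e^{6L}u_i^2\}\leq L^2$;
\item[(c)] no coordinate of $u$ lies in $[L^{-3}R,L^3R]$;
\item[(d)] $\tau_S\leq(\log L)^{-2}$.
\end{itemize}
We claim that $\tilde\nu_t(G_t)\to1$.

Let $k$ be a minimizer for $\Psi_{64p}(t)$. Since $\Delta_k/k$ is non-decreasing, testing $\Psi_p(t)$ with $\lfloor k/8\rfloor\geq k/16$ gives $4\Psi_p(t)\leq\Psi_{64p}(t)$ for large $t$. By \eqref{logV} for the exponents $p$ and $64p$, we get $\E[R_t^{64p}]\leq e^{-3L}$. Therefore
$$\E[R_t^p;\,R_t>e^{-c_0L}]\leq e^{-2L},\qquad\E[R_t^p;\,R_t<e^{-2L}]\leq e^{-2L}.$$
This settles (a). It also shows that $V\sim\bar V$, so Lemma \ref{slow} gives, for each $\eps>0$,
\begin{equation}\label{potter}
V(t/\lambda)\preceq\lambda^\eps V(t),\qquad t>0,\ \lambda\geq1.
\end{equation}

By \eqref{dens}, $\E[\Lambda(U)]\preceq L$. The summands of $\Lambda(U)$ are independent and lie in $[0,1]$, so $\E[e^{\Lambda(U)}]\leq e^{CL}$. Also, $\|U\|^2$ has a Gamma law. Thus (b) fails with $\nu$-probability $O(e^{-L^2/2})$. By the Cauchy--Schwarz inequality, it fails with $\tilde\nu_t$-probability $o(1)$.

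For (c) and (d) we separate one coordinate from the rest. Let $r\in I:=[e^{-3L},e^{-c_0L}]$ and $0<y\leq2L^3r$. Integrating \eqref{dens} over $(y+r/4,y+r/2)$ gives
$$\P(|U_i-y|<r/2)\geq b_i:=c\,\theta_iL^{-3}e^{-6\theta_iL}.$$
Let $m_{-i}$ be the mass of the ball of radius $r/2$ around $(U_j)_{j\neq i}$ under the law of this vector. It is independent of $U_i$, and $m(U,r/2)\leq m_{-i}$. If $U_i\leq2L^3r$, then also $m(U,r)\geq b_im_{-i}$. Consequently, for any interval $A_r\subset(0,2L^3r]$,
$$\P(U_i\in A_r,\,R_t\geq r)\leq\P(U_i\in A_r)\,\P\Big(m_{-i}\leq\frac1{tb_i}\Big)\leq\P(U_i\in A_r)\,\P(R_{tb_i}\geq r/2).$$
The last step is trivial if $tb_i<2$. By \eqref{potter},
\begin{equation}\label{resample}
\int_Ipr^{p-1}\,\P(U_i\in A_r,\,R_t\geq r)\,\d r\preceq b_i^{-\eps}\,V(t)\sup_{r\in I}\P(U_i\in A_r).
\end{equation}

Let $E_i$ be the set where (a) holds and $u_i\in[L^{-3}R,L^3R]$. Let $F_i$ be the set where (a) holds and $u_i\leq R$. Under (a) we have $[R/2,R]\subset I$, and always $R^p\leq2\int_{R/2}^Rpr^{p-1}\,\d r$. So we may apply \eqref{resample} to $E_i$ with $A_r=[L^{-3}r,2L^3r]$, and to $F_i$ with $A_r=(0,2r]$. By \eqref{dens}, the suprema are at most $C\theta_ie^{-c_0\theta_iL}\log L$ and $Ce^{-c_0\theta_iL}$, respectively. With $\eps=\min\{c_0/12,(1-\gamma)/5\}$, we obtain
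$$\tilde\nu_t(E_i)+\theta_i\tilde\nu_t(F_i)\preceq\theta_i^{1-\eps}e^{-c_0\theta_iL/2}L^{3\eps}\log L\preceq\theta_i^\gamma L^{4\eps+\gamma-1}\log L.$$
By \eqref{H}, the sum over $i$ is $O(L^{-\eps}\log L)$. A union bound settles (c), and Markov's inequality settles (d). The claim follows.

\Part{2} Show that $\E[\W_p(\nu_n,\nu)^p]\sim V(n)$. Let $u\in G_t$, with $R$ and $S$ as above and $k=|S|$. All estimates in this part are uniform in $u$. By (a) and (b), $k\leq L^2$. Since $\tau_S\geq T_{k+1}$, (d) shows that $k\to\infty$. By (a)--(c),
$$\min_{i\in S}u_i\geq L^3R,\qquad\|u_{S^c}\|^2\leq(L^{-3}R)^2\Lambda(u)\leq L^{-4}R^2.$$
In particular, $u$ belongs to
$$\mathcal N=\{v:\ \|v_S-u_S\|\leq R,\ \|v_{S^c}\|\leq L^{-2}R\}.$$
Let $v\in\mathcal N$ and $r\in[R/2,2R]$. Then
\begin{equation}\label{sandwich}
\begin{split}
B(v,r)&\supset\{z:\ \|z_S-v_S\|<r(1-16L^{-4})^{1/2},\ \|z_{S^c}\|\leq L^{-2}R\},\\
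B(v,r)&\subset\{z:\ \|z_S-v_S\|<r,\ \|z_{S^c}\|\leq3R\}.
\end{split}
\end{equation}
On the larger set $\|z_S-u_S\|\leq3R$, so that
$$|\log f_S(z_S)-\log f_S(u_S)|\preceq kL^{-3}+RL\to0.$$
Moreover $(1-16L^{-4})^{k/2}\to1$. By \eqref{tail} and (d), both conditions on $z_{S^c}$ have probability $(1+o(1))R^{2\tau_S}$. Thus all the sets in \eqref{sandwich} have measure $(1+o(1))\omega_kr^kf_S(u_S)R^{2\tau_S}$. Comparing with $m(u,R)=1/t$, we conclude that
\begin{equation}\label{flat}
r_{S,t}(u_S)=(1+o(1))R,\qquad t\,m(v,r)=(1+o(1))(r/R)^k.
\end{equation}

Fix $\eta\in(1/2,1)$ and $\lambda\geq1$. Taking $v=u$ and $r=\eta R$ in \eqref{flat} gives $\eta R\leq R_{\lambda t}(u)\leq R$ for large $t$. Taking $r=\eta^{1/k}R$ gives $R_t(v)\geq r$ for all $v\in\mathcal N$ and large $t$. For this $r$, the first inclusion in \eqref{sandwich} yields $t\,\nu(B(u,r)\cap\mathcal N)\geq\eta-o(1)$. Hence $g_t(u)\leq1-\eta+o(1)$. Since $\eta$ is arbitrary and $\tilde\nu_t(G_t)\to1$,
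\begin{equation}\label{sv}
V(\lambda t)\sim V(t),\qquad\int g_tR_t^p\,\d\nu=o(V(t)).
\end{equation}
Now apply \eqref{lower} with $t=\lambda n$, and \eqref{upper} with $t=n/\lambda$ and $V_*=CV(t)$, as permitted by \eqref{potter}. Letting $n\to\infty$ and then $\lambda\to\infty$, we obtain
\begin{equation}\label{WV}
\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim2^pV(n).
\end{equation}

\Part{3} Prove (i). Write $r_S=r_{S,t}(u_S)$ and $Z_t=\sum_{S\neq\emptyset}\int_{D_{S,t}}r_S^{p+2\tau_S}f_S$. Call a nonempty set $S$ \emph{admissible} for $u$ if $u_S\in D_{S,t}$ and $u_j\leq r_S$ for all $j\notin S$. Since $r_S<1$ on $D_{S,t}$, \eqref{tail} gives
\begin{equation}\label{adm}
Z_t=\int\sum_{S\text{ admissible for }u}e^{O(\tau_S)}\,r_S^p\ \nu(\d u).
\end{equation}
We show that the integrand is at most $CR_t(u)^p$.

First, let $S$ be admissible, $|S|=k$, and let $z\in B(u,\eta r_S)$ with $\eta\leq1/2$. For $i\in S$ we have $z_i/u_i\in[1/2,3/2]$ and $z_i^2\geq u_i^2-1$, so $f_i(z_i)\leq Cf_i(u_i)$. For $j\notin S$ we have $z_j\leq2r_S$. By \eqref{tail}, $m(u,\eta r_S)\leq C^{k+1}\eta^k/t$. Choosing $\eta$ to be a small constant, we get $r_S\preceq R_t(u)$.

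Second, an admissible set equals $\{i:u_i>r_S\}$, so the admissible sets are nested. Suppose that $S\subsetneq S'$ are admissible, with sizes $k<k'$. For $j\in S'\setminus S$ we have $r_{S'}<u_j\leq r_S$, and hence $r_{S'}f_j(u_j)<u_jf_j(u_j)\leq3r_S^{2\theta_j}$. It follows that
$$\frac1t=\omega_{k'}r_{S'}^{k'+2\tau_{S'}}f_{S'}<3^{k'-k}\omega_{k'}r_S^{k+2\tau_S}f_S=\frac{3^{k'}\omega_{k'}}{3^k\omega_k}\cdot\frac1t.$$
The sequence $3^k\omega_k$ decreases from some index $k_1$ on, so $k<k_1$. Thus there are at most $k_1$ admissible sets, which proves the bound on the integrand.

Now let $u\in G_t$ with $t$ large. By \eqref{flat} and (a)--(c), the set $S=\{i:u_i>R\}$ is admissible. No larger set is admissible, because $|S|\geq k_1$. No smaller set $S'$ is admissible, because it would satisfy $r_{S'}\geq L^3R$. So the integrand in \eqref{adm} equals $(1+o(1))R_t^p$ on $G_t$. Since $\tilde\nu_t(G_t)\to1$, we get $Z_t\sim V(t)$, and \eqref{WV} gives (i).

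The same argument shows that
\begin{equation}\label{negl}
\text{the part of $Z_t$ where $|S|<k_*$ or $\log(1/r_S)\notin[c_0L/2,3L]$ is }o(Z_t).
\end{equation}

\Part{4} Prove (ii). Write $k=|S|$, $s=p/k$ and
$$\rho_S=(t\omega_kf_S)^{-1/k},\qquad Y_t=\sum_{|S|\geq k_*}\int_{\R_>^S}\rho_S^pf_S=\sum_{k\geq k_*}(t\omega_k)^{-p/k}\sum_{|S|=k}\prod_{i\in S}J_i(s).$$
By \eqref{J}, the term indexed by $S$ is at most $C^kk!\,w_S^\gamma$. So $Y_t<\infty$, by \eqref{Pi} applied to the sequence $(\theta_i^\gamma)$. Let $Q_t$ be the probability law on pairs $(S,u_S)$, $|S|\geq k_*$, with density $\rho_S^pf_S/Y_t$. Convergence in probability refers to $Q_t$.

The $k$-th term of $Y_t$ is a positive multiple of $t^{-p/k}$, so it is negligible compared with the next one. Hence $k\to\infty$ in probability. As $k\to\infty$, we have $\omega_k^{-p/k}\sim(k/(2\pi e))^{p/2}$. Also $\prod_{i\in S}(1-s)^{a_i}\to1$ uniformly in $S$, because $\sum_{i\in S}a_i\leq\theta+p/2$. By \eqref{J}, the series in \eqref{series} is therefore equivalent to $2^pY_n$.

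Since $r_S=\rho_S^{k/(k+2\tau_S)}$, the part of $Z_t$ with $|S|\geq k_*$ equals $Y_t\int\chi\,\d Q_t$, where
$$\chi=\mathbf 1_{D_{S,t}}\,\rho_S^{2\tau_S(k-p)/(k+2\tau_S)}\in[0,1].$$
Moreover $V(t)\sim V(\lfloor t\rfloor)$ by \eqref{sv}, and clearly $Y_t\sim Y_{\lfloor t\rfloor}$. In view of (i) and \eqref{negl}, relation \eqref{series} is thus equivalent to
\begin{equation}\label{crit}
Q_t(u_S\in D_{S,t})\to1\qquad\text{and}\qquad\tau_S\log(1/\rho_S)\to0\ \text{ in probability}.
\end{equation}

To decide when \eqref{crit} holds, we compare neighbouring faces. If $j\notin S$ and $S'=S\cup\{j\}$, then $\rho_{S'}^{k+1}=\rho_S^k\,\omega_k/(\omega_{k+1}f_j(u_j))$. As $(\omega_k/\omega_{k+1})^{1/k}\asymp1$, we obtain
\begin{align}
\int\rho_{S'}^pf_{S'}&\asymp J_j\Big(\frac p{k+1}\Big)\int\rho_S^{p-p/(k+1)}f_S,\label{add}\\
\int\rho_{S'}^{p+p/k}f_{S'}&\asymp J_j\Big(\frac pk\Big)\int\rho_S^pf_S.\label{remove}
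\end{align}
By \eqref{J}, $J_j(p/(k+1))\succeq k\min\{\theta_j,1/k\}$. Divide \eqref{add} by $k+1$ and sum over $(S,j)$. Each $S'$ arises $k+1$ times, so
\begin{equation}\label{Q1}
\int y^{-1}\sum_{j\notin S}\min\{\theta_j,1/k\}\,\d Q_t\leq C,\qquad y:=\rho_S^{p/(k+1)}.
\end{equation}
Next, treating separately the indices with $\theta_j\geq e^{-k}$ and those with $\theta_j<e^{-k}$, we get
$$\sum_{j\geq k/2}J_j(p/k)\preceq k\sum_{j\geq k/2}\theta_j^{1-p/k}\preceq k\eta_k,\qquad\eta_k:=T_{\lceil k/2\rceil}+e^{-(1-\gamma)k/2}.$$
Every set of size $k+1$ contains at least $k/2$ indices $j\geq k/2$. Dividing \eqref{remove} by $k\eta_k$ and summing over $(S,j)$ with $j\geq k/2$ therefore gives
\begin{equation}\label{Q2}
\int_{\{k>k_*\}}\frac{\rho_S^{p/(k-1)}}{\eta_{k-1}}\,\d Q_t\leq C.
\end{equation}
By \eqref{H}, $\eta_k\preceq k^{-c}$. So there is a constant $c_1>0$ such that
\begin{equation}\label{Q3}
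Q_t\big(\log(1/\rho_S)\geq c_1k\log k\big)\to1.
\end{equation}

\emph{Sufficiency.} Assume that $T_k\,k\log k\to0$. By \eqref{Q2}, $\rho_S^{p/(k-1)}k\log k\to0$ in probability. Since $(k\log k)^{2/(k+1)}\to1$, also $yk\log k\to0$ in probability. By \eqref{Q1}, the sum $\sum_{j\notin S}\min\{\theta_j,1/k\}$ is then less than $1/k$ with probability tending to one, and in that case it equals $\tau_S$. Thus $\tau_S/y$ is bounded in probability, and
$$\tau_S\log\frac1{\rho_S}=\frac{\tau_S}y\cdot\frac{k+1}p\,y\log\frac1y\to0\quad\text{in probability}.$$
In particular $r_S\leq2\rho_S$ with probability tending to one, and $r_S\to0$ in probability by \eqref{Q3}.

Given $S$, the variables $(1-s)u_i^2$, $i\in S$, are independent and have Gamma laws of shapes $a_i\geq s/2$, with $\sum_{i\in S}a_i\leq\theta+p/2$. Hence $\|u_S\|$ is bounded in probability, and
$$Q_t\Big(\min_{i\in S}u_i^s\leq\frac1{k\log k}\ \Big|\ S\Big)\leq\frac2{\log k}.$$
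On the other hand, $r_S^s\leq2y<1/(k\log k)$ with probability tending to one. Therefore $Q_t(u_S\in D_{S,t})\to1$, and \eqref{crit} holds.

\emph{Necessity.} Assume \eqref{crit}. Then $\chi\to1$ and $r_S/\rho_S\to1$ in probability, so \eqref{negl} yields
\begin{equation}\label{Q4}
Q_t\big(c_0L/3\leq\log(1/\rho_S)\leq4L\big)\to1.
\end{equation}
The probability $Q_t(k\leq h)$ is continuous in $t$. It tends to $0$ as $t\to\infty$ for fixed $h$, and to $1$ as $h\to\infty$ for fixed $t$. For all large integers $h$ we can therefore choose $t(h)$ with $Q_{t(h)}(k\leq h)=1/2$ and $t(h)\to\infty$. We argue along this sequence.

The event $\{k>h\}$ has probability $1/2$, so \eqref{Q3} and \eqref{Q4} give $L\succeq h\log h$. The event $\{k\leq h\}$ also has probability $1/2$, and on it $\tau_S\geq T_{h+1}$. So \eqref{crit} and \eqref{Q4} give $T_{h+1}L\to0$. Hence $T_{h+1}\,h\log h\to0$, which completes the proof.
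\end{proof}

\end{document}
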